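# A short validity proof for the natural-variable formulations of common due date scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Falq, Fouilhoux and Kedad-Sidhoum modelled weighted earliness-tardiness scheduling around a common due date by two mixed integer programs whose solutions are required to be extreme points. For positive unit penalties, they showed that the optimal solutions encode exactly the optimal schedules of a dominant family. We give a short, self-contained proof of this result, for both an unrestrictive and an arbitrary due date. The original analysis of overlapping tasks is replaced by one summation by parts, applied to a slightly tilted objective function. The same argument justifies the repair step needed when some earliness penalties are zero.

**Keywords:** just-in-time scheduling, non-overlapping inequalities, extreme points, greedy algorithm

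## 1 Introduction

A set $J=\{1,\dots,n\}$ of tasks with processing times $p_j>0$ must be run without preemption on one machine, which is available from time $0$. The tasks have a common due date $d\ge 0$ and unit penalties $\alpha_j,\beta_j\ge0$. A schedule with completion times $C$ costs
$$f(C)=\sum_{j\in J}\big(\alpha_j[d-C_j]^++\beta_j[C_j-d]^+\big).$$
We write $f^*$ for the optimal cost. The due date is *unrestrictive* if $d\ge\sum_j p_j$.

The structure of optimal schedules was studied in [4], [5] and [6]. On the polyhedral side, Queyranne [7] described the convex hull of the feasible completion time vectors. Falq, Fouilhoux and Kedad-Sidhoum [2] applied his inequalities on both sides of a reference point. This gave a formulation (F1) for the unrestrictive case and a formulation (F3) for the general case. Their main result is the validity of these formulations (Theorems 14 and 24 of the arXiv version).

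The difficulty is that both formulations bound the natural variables from above, and these bounds create extreme points at which tasks overlap. The proof in [2], the only one we know of, uses two perturbation lemmas for a pair of overlapping tasks. It chooses between them according to which upper bound is active. Further steps then exclude idle time and locate the schedule relative to $d$.

Our proof never examines an overlap. An optimal extreme point is the *unique* minimizer of a slightly tilted objective function, whose weights are still positive. For any such weights, sorting the tasks gives a minimizer that is a schedule without idle time. The two points therefore coincide. The upper bounds only have to be checked at the sorted schedule, where they are evident.

The tools are classical. The sorting rule is Smith's [8], and its proof by summation by parts is Edmonds' greedy argument [1] in Queyranne's setting. From [2] we take the mirror treatment of early tasks and the idea of fixing the binary variables. Unique minimizers also appear in [2, Section 2], where they are analysed through the perturbation lemmas. Our contribution is to show that tilting and sorting make those lemmas and the case analysis unnecessary. We assume only basic facts about polyhedra.

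Section 2 contains the key lemma. Sections 3 and 4 apply it to the unrestrictive and the general case. Each of them presents the dominance properties, the formulation and its validity, in that order.

## 2 Linear inequalities for non-overlapping

For $S\subseteq J$, let $S^<=\{(i,j)\in S^2: i<j\}$ and
$$p(S)=\sum_{j\in S}p_j,\qquad p*y(S)=\sum_{j\in S}p_jy_j,\qquad g(S)=\sum_{(i,j)\in S^<}p_ip_j+\sum_{j\in S}p_j^2 .$$
Queyranne's inequality for $S$ is
$$p*y(S)\ge g(S).\tag{Q0}$$
Given a total order $\preceq$ on a set $U\subseteq J$, its *packed vector* is defined by $y_j=\sum_{i\in U,\ i\preceq j}p_i$ for $j\in U$. A *prefix* is an initial segment of the order.

**Property 1** ([1], [7], [8]).

(i) The packed vector satisfies (Q0) for every $S\subseteq U$. It is the only vector of $\mathbb R^U$ for which equality holds on all prefixes.

(ii) **If** $w\ge0$ and $w_j/p_j$ is nonincreasing along the order, **then** the packed vector minimizes $\sum_{j\in U}w_jy_j$ among the vectors that satisfy (Q0) on all prefixes.

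*Proof.* (i) We have $p*y(S)\ge\sum_{j\in S}p_j\sum_{i\in S,\ i\preceq j}p_i=g(S)$, with equality if $S$ is a prefix. Subtracting the equalities of consecutive prefixes determines each coordinate.

(ii) Let $S_1\subset\dots\subset S_m$ be the nonempty prefixes. Let $r_k$ be the ratio $w_j/p_j$ of the $k$-th task, and $r_{m+1}=0$. For every $y$,
$$\sum_{j\in U}w_jy_j=\sum_{k=1}^m(r_k-r_{k+1})\;p*y(S_k).\tag{1}$$
The coefficients are nonnegative, and the packed vector brings every $p*y(S_k)$ down to its lower bound $g(S_k)$. ∎

Once their binary variables are fixed, both formulations will reduce to the following polytope. Take a partition $(E,T)$ of $J$, where a part may be empty, and a number $\bar a$ with $0\le\bar a\le d-p(E)$. Optionally, choose a *pinned* task $s\in T$. Let $R$ be the set of $(y,a)\in\mathbb R^J\times\mathbb R$ such that

- (R1) $p*y(S)\ge g(S)$ for all $S\subseteq E$ and all $S\subseteq T$;
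- (R2) $y_j\le p(J)$ for all $j\in J$;
- (R3) $y_j\le d-a$ for all $j\in E$;
- (R4) $0\le a\le\bar a$;
- (R5) $y_s=p_s$, if a task is pinned.

Call $(y,a)$ a *packed point* if it satisfies (R4) and $y$ restricts to packed vectors on $E$ and on $T$, with the pinned task first in $T$. Every packed point lies in $R$: Property 1(i) gives (R1), while $y_j\le p(E)\le d-a$ on $E$ and $y_j\le p(T)$ on $T$. A *corner* is a packed point with $a\in\{0,\bar a\}$.

**Lemma 2.** Let $\ell(y,a)=\sum_jw_jy_j+ca+c_0$, where $c$ and $c_0$ are arbitrary reals.

(i) Every corner is an extreme point of $R$.

(ii) **If** all $w_j\ge0$, **then** some corner minimizes $\ell$ on $R$.

(iii) **If** all $w_j>0$, **then** every extreme point that minimizes $\ell$ on $R$ is a corner.

*Proof.* (i) At a corner, the prefix inequalities and one bound in (R4) are tight. By Property 1(i), these equalities determine the point.

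(ii) If $s$ is pinned, increasing $w_s$ changes $\ell$ on $R$ only by a constant. We may thus assume that $s$ has the largest ratio $w_j/p_j$. Order $E$ and $T$ by nonincreasing ratio, with $s$ first in $T$. Take the two packed vectors, and an endpoint of $[0,\bar a]$ that minimizes $ca$. By Property 1(ii), this corner minimizes $\ell$.

(iii) Let $X$ be such a point. Being extreme, it is the unique minimizer on $R$ of some affine function $m$, for instance the sum of the slacks of the inequalities tight at $X$. Hence $X$ is the unique minimizer of $\ell+\varepsilon m$ for every $\varepsilon>0$. For small $\varepsilon$, this function has positive coefficients on $y$, so by (ii) a corner minimizes it. That corner is $X$. ∎

In the polyhedra $P$ considered below, the variables required to be integer lie in $[0,1]$. Fixing each of them at $0$ or $1$ therefore defines a face of $P$, which we call a *slice*. Let $\operatorname{int}(P)$ be the union of the slices, that is, the set of integer points. Since slices are faces, *an integer point is extreme in $P$ if and only if it is extreme in its slice*. The set of these points is written $\operatorname{int}(\operatorname{extr}P)$.

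## 3 The unrestrictive case

### 3.1 Dominance properties

A task $j$ is *on time* if $C_j=d$, and *straddling* if $C_j-p_j<d<C_j$. A *block* is a feasible schedule with no idle time between its tasks, and a *$d$-block* is a block with an on-time task. We say that a block *covers $d$* if it starts at or before $d$ and ends at or after $d$. We need only the following form of the usual shifting arguments [4], [5], [6].

**Lemma 3.**

(i) For any $d\ge0$, every feasible schedule can be replaced, at no greater cost, by a block covering $d$.

(ii) **If** $d\ge p(J)$, **then** this block can be chosen without a straddling task.

*Proof.* (i) Let $\tau$ be the starting time of the straddling task if there is one, and $\tau=d$ otherwise. Slide the tasks on each side of $\tau$ as far as possible towards $\tau$, keeping their order. Each completion time stays fixed or moves towards $d$ without crossing it. The result is a block covering $d$.

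(ii) If a task $s$ straddles, shift the block so that $C_s$ ranges over $[d,d+p_s]$. The block keeps covering $d$, so it never starts before $d-p(J)\ge0$. Its cost is affine along the shift, so one of the two end positions is at least as good. ∎

### 3.2 The natural formulation

The variables $e_j$ and $t_j$ stand for earliness and tardiness, and $\delta_j=1$ means $C_j\le d$. The variables $x_{ij}$ linearize the products $\delta_i\delta_j$, as in [3]. The polyhedron $P^1$ of [2] consists of the vectors $(e,t,\delta,x)$ with $\delta\in[0,1]^J$ such that, for all $j\in J$, $(i,j)\in J^<$ and $S\subseteq J$,
$$0\le e_j\le\delta_j\,(p(J)-p_j),\qquad 0\le t_j\le(1-\delta_j)\,p(J),\tag{2}$$
$$|\delta_i-\delta_j|\le x_{ij}\le\min(\delta_i+\delta_j,\ 2-\delta_i-\delta_j),\tag{3}$$
$$p*e(S)\ge\sum_{(i,j)\in S^<}p_ip_j\,\frac{\delta_i+\delta_j-x_{ij}}2,\tag{Q1}$$
$$p*t(S)\ge\sum_{(i,j)\in S^<}p_ip_j\,\frac{2-\delta_i-\delta_j-x_{ij}}2+\sum_{j\in S}p_j^2(1-\delta_j).\tag{Q2}$$
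A schedule is *encoded* by giving $e,t,\delta$ their intended values and setting $x_{ij}=|\delta_i-\delta_j|$. The formulation is
$$\min\Big\{\sum_{j\in J}(\alpha_je_j+\beta_jt_j)\ :\ (e,t,\delta,x)\in\operatorname{int}(\operatorname{extr}P^1)\Big\}.\tag{F1}$$

### 3.3 Validity of Formulation (F1)

For binary $\delta$, let $E=\{j:\delta_j=1\}$ and $T=J\setminus E$. Put
$$y_j=e_j+p_j\quad(j\in E),\qquad y_j=t_j\quad(j\in T).$$

**Lemma 4.** A vector with binary $\delta$ lies in $P^1$ if and only if $x_{ij}=|\delta_i-\delta_j|$ for all $i<j$, $e=0$ on $T$, $t=0$ on $E$, and $y$ satisfies (R1) and (R2).

*Proof.* The two bounds in (3) coincide, which fixes $x$. Inequalities (2) say that $e=0$ on $T$, that $t=0$ on $E$, that (R2) holds, and that $e,t\ge0$.

The fractions in (Q1) and (Q2) now equal $\delta_i\delta_j$ and $(1-\delta_i)(1-\delta_j)$. Thus (Q2) is (Q0) for $S\cap T$. After adding $\sum_{j\in S\cap E}p_j^2$ to both sides, (Q1) is (Q0) for $S\cap E$. Finally, $e,t\ge0$ follows from (R1) for singletons. ∎

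**Theorem 5** ([2, Theorem 14]). Let $d\ge p(J)$, and let all $\alpha_j$ and $\beta_j$ be positive.

(i) Every optimal $d$-block is encoded by an optimal solution of (F1).

(ii) Every optimal solution of (F1) encodes an optimal $d$-block.

*Proof.* For $a=0$, (R3) follows from (R2). By Lemma 4, each slice is thus an affine copy of $R$, with $\bar a=0$ and no pinned task. The objective has positive coefficients on $y$. The corners of the slices are exactly the encodings of the blocks that cover $d$ without a straddling task: $E$ is packed leftwards from $d$, and $T$ rightwards.

By Lemmas 2(ii) and 3(ii), the minimum over $\operatorname{int}(P^1)$ is $f^*$ and is attained at a corner. Corners are extreme, so (F1) also has value $f^*$. An optimal $d$-block is encoded by a corner of value $f^*$, which proves (i).

By Lemma 2(iii), an optimal solution of (F1) is a corner, so it encodes an optimal block. If $E$ were empty, this block would start at $d>0$, and a small shift to the left would improve it. So $E\ne\emptyset$, and the latest task of $E$ is on time. ∎

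## 4 General case

### 4.1 Dominance properties

From now on $d\ge0$ is arbitrary. A *$d$-or-left-block* is a block that has an on-time task or starts at time $0$.

Such a block fails to cover $d$ only if it starts at $0$ and $p(J)<d$. In that case a small shift to the right improves it, unless the vector $\alpha$ is zero. Hence, *if $\alpha\neq0$ or $d\le p(J)$, every optimal $d$-or-left-block covers $d$.*

### 4.2 The natural formulation

• *Encoding.* Consider a block covering $d$, and choose a task $s$ with $C_s-p_s\le d\le C_s$. Write its starting time as $d-a$, and let $E$ be the set of tasks that precede it. The block is *encoded* by $a$ together with
$$e_j=[d-a-C_j]^+,\qquad t_j=[C_j-d+a]^+,$$
$$\delta=\mathbf 1_E,\qquad x_{ij}=|\delta_i-\delta_j|,\qquad b=a\delta,\qquad\gamma=\mathbf 1_{\{s\}}.$$
It is recovered by $C_j=d-a-e_j+t_j$. The cases $C_s>d$ and $C_s=d$ give the encodings $\theta'$ and $\widetilde{\theta'}$ of [2], where $e,t$ are written $e',t'$.

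• *Formulation (F3).* The polyhedron $P^3$ consists of the vectors $X=(e,t,\delta,x,a,b,\gamma)$ with $(e,t,\delta,x)\in P^1$ and $\gamma\in[0,1]^J$ such that, for all $j\in J$,
$$\sum_{i\in J}\gamma_i=1,\qquad\delta_j\le1-\gamma_j,\tag{4}$$
$$a\ge0,\qquad\sum_{i\in J}p_i\delta_i\le d-a,\qquad a\le p_j+(1-\gamma_j)d,\tag{5}$$
$$0\le b_j\le a,\qquad a-(1-\delta_j)d\le b_j\le\delta_jd,\tag{6}$$
$$e_j+p_j\delta_j\le d-a,\tag{7}$$
$$t_j\le p_j+(1-\gamma_j)(p(J)-p_j).\tag{8}$$
The integer variables are $\delta$ and $\gamma$. With $h(X)=\sum_j\big(\alpha_je_j+\beta_jt_j+(\alpha_j+\beta_j)b_j-\beta_ja\big)$, the formulation is
$$\min\{h(X)\ :\ X\in\operatorname{int}(\operatorname{extr}P^3)\}.\tag{F3}$$

### 4.3 Validity of Formulation (F3)

We first read off the slices, keeping the notation $E,T,y$ of Section 3.3.

**Lemma 6.** The nonempty slices of $P^3$ are given by $\delta=\mathbf 1_E$ and $\gamma=\mathbf 1_{\{s\}}$, with $s\in T$ and $p(E)\le d$. Each is an affine copy of $R$, with $s$ pinned and $\bar a=\min(p_s,\,d-p(E))$. On this slice,
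$$h=\sum_{j\in E}\alpha_j(y_j-p_j+a)+\sum_{j\in T}\beta_j(y_j-a).\tag{9}$$
The packed points of the slices are exactly the encodings of the blocks covering $d$, and $h=f$ at these points.

*Proof.* Lemma 4 fixes $x$, expresses $e,t$ through $y$, and gives (R1) and (R2). The other constraints translate as follows.

- (4) says that $\gamma=\mathbf 1_{\{s\}}$ for some $s\in T$.
- (5) is then (R4). In particular $0\le a\le d$.
- (6) is then equivalent to $b=a\delta$, which gives (9).
- (7) is (R3) on $E$, and is redundant on $T$.
- (8) is redundant for $j\ne s$. For $j=s$ it reads $y_s\le p_s$, which is (R5) in view of (R1).

At a packed point, the tasks of $E$ fill $[d-a-p(E),\,d-a]$ from right to left. Those of $T$ fill $[d-a,\,d-a+p(T)]$ from left to right, beginning with $s$. Condition (R4) says exactly that this schedule starts at or after $0$ and that $C_s-p_s\le d\le C_s$. The parentheses in (9) are then the earliness of $j\in E$ and the tardiness of $j\in T$. ∎

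For positive penalties, both items of the next theorem apply, and together they are the main theorem of [2].

**Theorem 7** ([2, Theorem 24]). For $\alpha,\beta\ge0$, the value of (F3) and the minimum of $h$ on $\operatorname{int}(P^3)$ both equal $f^*$. Moreover:

(i) **If** $\alpha\ne0$ or $d\le p(J)$, **then** every optimal $d$-or-left-block is encoded by an optimal solution of (F3).

(ii) **If** all $\alpha_j$ and $\beta_j$ are positive, **then** every optimal solution of (F3) encodes an optimal $d$-or-left-block.

*Proof.* By Lemmas 6 and 2(ii), the minimum of $h$ on $\operatorname{int}(P^3)$ is attained at a corner, and it equals the least cost of a block covering $d$. That cost is $f^*$ by Lemma 3(i). Corners are extreme, so (F3) also has value $f^*$.

(i) The block covers $d$ by Section 4.1. If it has an on-time task, take that task as $s$, so that $a=p_s$. Otherwise it starts at $0$, so that $a=d-p(E)$. In both cases $a=\bar a$. The encoding is therefore a corner of value $f^*$.

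(ii) An optimal solution is extreme in its slice and minimizes (9) there. By Lemma 2(iii) it is a corner, so it encodes a block of cost $f^*$. If $a=\bar a$, then $s$ is on time or the block starts at $0$. If $a=0<\bar a$, then $E\neq\emptyset$, since otherwise increasing $a$ would decrease (9). The latest task of $E$ is then on time. ∎

### 4.4 Zero earliness penalties

The hypotheses on $\alpha$ in Theorem 7 cannot be dropped.

For (i), let $\alpha=0$ and $d>p(J)$. A block starting at $0$ is optimal and ends before $d$, whereas every integer point has $C_s=d-a+p_s\ge d$.

For (ii), let $p=\beta=(1,1,1)$, $\alpha=(0,0,1)$ and $d=4$. In the slice $E=\{1,2\}$, $s=3$, take $y=(3,3,1)$ and $a=1$. This point has value $0$, and it is extreme because every coordinate is at its upper bound. Yet tasks $1$ and $2$ overlap.

This second phenomenon is pointed out in [2], together with the following repair. The same tilting argument proves it correct.

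**Property 8.** Let $\alpha\ge0$ and let all $\beta_j$ be positive. Let $X$ be an optimal solution of (F3), and $Z=\{j\in E:\alpha_j=0\}$. Run the tasks of $Z$ consecutively from time $0$, in any order, and set $C_j=d-a-e_j+t_j$ for $j\notin Z$. The resulting schedule is feasible and optimal.

*Proof.* View $X$ as $(y,a)\in R$, and let $U=E\setminus Z$. Replacing $y$ on $E$ by the packed vector for nonincreasing $\alpha_j/p_j$ keeps the point in $R$, so it cannot decrease $h$. If $U$ is nonempty, it is a prefix with a positive coefficient in (1). Hence $p*y(U)=g(U)$.

As in Lemma 2(iii), $X$ is the unique minimizer on $R$ of an affine function with positive coefficients on the $y_j$, $j\notin Z$. As in Lemma 2(ii), we can replace $y$ on $U$ and on $T$ by packed vectors, with $s$ first, without increasing this function. Call the result $y'$.

To see that $(y',a)\in R$, only (R1) for the sets $A\cup B$ with $A\subseteq U$ and $B\subseteq Z$ needs checking. We have
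$$p*y(B)\ge g(U\cup B)-g(U)=g(B)+p(U)p(B),$$
and therefore
$$p*y'(A\cup B)\ge g(A)+g(B)+p(A)p(B)=g(A\cup B).$$

By uniqueness, $y'=y$. The tasks outside $Z$ thus run consecutively from time $d-a-p(U)\ge p(Z)$, at total cost $h(X)=f^*$. The tasks of $Z$ fit before them and cost nothing. ∎

## 5 Conclusion

The validity of (F1) and (F3) rests on Lemma 2, and hence on identity (1). The proof of that lemma uses the upper bounds (R2) and (R3) only through the fact that packed points satisfy them. It therefore remains true after adding any linear inequalities that hold at all packed points, so strengthening the formulations in this way requires no new analysis of overlaps.
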